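\documentclass[sigconf,nonacm]{acmart}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\usepackage[capitalize]{cleveref}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}

\title{Positivity Is Undecidable for Linear Recurrences with Coefficients of Degree One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
It is not known whether positivity is decidable for linear recurrences with constant coefficients. We prove that it is undecidable as soon as the coefficients may have degree one in the index. This holds over the rationals, at a bounded but very large order, for recurrences of Poincar\'e type whose eigenvalues have multiplicity at most three.

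The sequences involved are Taylor coefficients of elementary functions. There is a single $R\in\QQ(z)$, with poles of order at most two, for which no algorithm decides, given $A\in\ZZ[z]$, whether all the coefficients of $A(z)e^{R(z)}$ are non-negative.

The obstruction is the interference of several dominant singularities. Each of them contributes an oscillation whose phase is quadratic in $n^{1/3}$. Using units of a number field, we show that such phases encode arbitrary tuples of integers.

The same encoding gives undecidability for recurrences whose coefficients are independent of the index and polynomial in one real parameter, when positivity is required for all values of the parameter in $[0,1]$.
\end{abstract}
\maketitle

\section{Introduction}
A sequence $(u_n)_{n\in\NN}$ of rational numbers is \emph{P-finite} when it obeys a recurrence
\begin{equation}\label{rec}
p_d(n)u_{n+d}=p_{d-1}(n)u_{n+d-1}+\dots+p_0(n)u_n,\qquad n\in\NN,
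\end{equation}
with $p_0,\dots,p_d\in\QQ[n]$. We assume that $p_d$ has no zero in $\NN$, so that $u_0,\dots,u_{d-1}$ determine the sequence. The integer $d$ is the \emph{order} of the recurrence and $\max_j\deg p_j$ is its \emph{degree}. Degree zero gives the C-finite sequences.

Given the recurrence and the initial conditions, the \emph{Positivity Problem} asks whether $u_n\ge0$ for all $n$. The \emph{Ultimate Positivity Problem} asks whether this holds for all large $n$.

This article is about degree one, the first step beyond constant coefficients. The recurrences of the Legendre and Laguerre polynomials have this degree. Another instance is
\begin{equation}\label{eq:example}
(n+3)u_{n+3}=(3n+8)u_{n+2}-3(n+1)u_{n+1}+nu_n,
\end{equation}
whose solution starting with $1,2,5$ has the generating function $\exp((1-z)^{-2}-1)$.\\

\textbf{Decidability:} For C-finite sequences, Ouaknine and Worrell decide positivity up to order~5, and show that order~6 meets open questions of Diophantine approximation~\cite{OW}. Recent preprints announce decidability in every order when the characteristic roots are simple~\cite{HJ,Skolem}.

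For P-finite sequences, the procedure of Gerhold and Kauers~\cite{GK} searches for a proof by induction. Kauers and Pillwein~\cite{KP} give conditions for termination in orders 2 and~3. Ibrahim and Salvy~\cite{IS1,IS2} treat recurrences of Poincar\'e type of any order with a unique simple dominant eigenvalue, for initial conditions outside a hyperplane. Further criteria and reductions are in~\cite{Kenison,Li,Hagihara}.

Our starting point is the work of Ibrahim~\cite{Ibrahim}, which uses sequences of cones to handle several simple dominant eigenvalues, under asymptotic hypotheses on the eigenvalues and on the solution. That work also treats examples with a double dominant eigenvalue, and names recurrences with real parameters as the next goal. It raises the question of how far one can go by allowing more dominant eigenvalues, higher multiplicities, or a parameter.\\

\textbf{Previous works:} Positivity is known to be undecidable in models other than \cref{rec}. This is so for nonlinear polynomial recurrences~\cite{Moos}, and for linear recurrences over multivariate polynomial rings ordered coefficientwise~\cite{Moments}.

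For functions of a real variable, Richardson~\cite{Richardson} reduced Diophantine problems to inequalities, with sines serving to penalize non-integer points. Laczkovich~\cite{Lacz} removed the constant $\pi$ and proved undecidability in the ring generated by $x$, $\sin x^k$ and $\sin(x\sin x^k)$. We take the idea of the penalty from these works. They pack several unknowns into one variable by nesting sines. Similar packings by nested integer parts are used for generalized polynomials, see~\cite{AK}. Such compositions are not among the closure properties of P-finite sequences, so that another device is needed here.

Coefficients of series with exponential singularities are classically estimated by the saddle-point method~\cite{Wright}, \cite[Ch.~VIII]{FS}. We use it in the opposite direction, to construct a series from its asymptotics.\\

\textbf{Contribution:} For every recursively enumerable set $E\subset\NN$, \cref{thm:main} provides $R\in\QQ(z)$, with poles of order at most two, and $A_0,A_1,A_2\in\ZZ[z]$, such that for $a\in\NN$ the series
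\[
\bigl(A_0(z)+aA_1(z)+a^2A_2(z)\bigr)\,e^{R(z)}
\]
has a negative coefficient exactly when $a\in E$. We deduce in \cref{thm:rec} that Positivity and Ultimate Positivity are undecidable for recurrences of degree one and bounded order, of Poincar\'e type, with eigenvalues of multiplicity at most three. The bound on the order is very large and we do not compute it. It also follows that the genericity assumption of~\cite{IS1,IS2} cannot be removed, even in degree one. In \cref{thm:param}, we prove undecidability for C-finite sequences depending polynomially on one parameter that ranges over $[0,1]$.

Two difficulties are specific to this class. First, triple eigenvalues give access only to the fractional powers $n^{1/3}$ and $n^{2/3}$ in the phases, and these two scales must carry any number of integer unknowns. Second, the usual closure operations raise both the degree and the multiplicities. The whole Diophantine equation must therefore be placed in the singularities of one solution of a first-order differential equation over~$\QQ$.\\

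\Cref{sec:rec} relates the functions $Ae^R$ to recurrences. Integers are encoded by quadratic phases in \cref{sec:coding}, and Diophantine equations by trigonometric inequalities in \cref{sec:test}. The function $R$ is constructed in \cref{sec:construction}. The main results are in \cref{sec:main}, and parameters are treated in \cref{sec:param}. Throughout, $\|\cdot\|$ is the maximum norm, $[z^n]f$ is the $n$th Taylor coefficient of $f$ at~$0$, and $X\asymp Y$ means $X=O(Y)$ and $Y=O(X)$.

\section{Recurrences of Degree One}\label{sec:rec}
\subsection{Eigenvalues}
The recurrence \eqref{rec} is of \emph{Poincar\'e type} when $\deg p_j\le\deg p_d$ for all $j$. Its \emph{eigenvalues} are then the roots of
\[
X^d-\sum_{j<d}\Bigl(\lim_{n\to\infty}\frac{p_j(n)}{p_d(n)}\Bigr)X^j,
\]
and those of largest modulus are \emph{dominant}.

\begin{definition}
A nonconstant $R\in\QQ(z)$ is \emph{admissible} if $R(0)=0$, $R$ is bounded at infinity, and its poles have order at most two.
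\end{definition}

\begin{lemma}\label{lem:rec}
Let $R$ be admissible and $A\in\QQ[z]$ with $A(0)\ne0$. From $A$ and $R$, one can compute a recurrence of degree one and of Poincar\'e type for the rational numbers $u_n=[z^n]Ae^R$. Its eigenvalues are the inverses of the poles of $A'/A+R'$. Their multiplicities are the orders of these poles, hence at most three. The polynomial $p_0p_d$ has no zero in $\NN$ other than $\deg A$.
\end{lemma}
\begin{proof}
Write $A'/A+R'=V/W$ in lowest terms, with $V=\sum V_jz^j$, $W=\sum W_jz^j$ and $d=\deg W$. This fraction is regular at $0$, so $W_0\neq0$. At infinity it is $(\deg A)/z+O(z^{-2})$, so $\deg V<d$ and $V_{d-1}=W_d\deg A$. The function $f=Ae^R$ satisfies $Wf'=Vf$. The coefficient of $z^{n+d-1}$ in this equation is
\[
W_0(n+d)u_{n+d}=\sum_{j=1}^d\bigl(V_{j-1}-W_j(n+d-j)\bigr)u_{n+d-j}.
\]
The eigenvalues are the roots of $X^dW(1/X)$, and $p_0=W_d(\deg A-n)$.
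\end{proof}

\subsection{Principle of the construction}
In \cref{eq:example}, the double pole of the exponent gives the triple eigenvalue~$1$, and $\log u_n$ grows like a multiple of $n^{2/3}$. Put $t=n^{1/3}$. With a suitable complex polar part, a double pole at $\rho$ contributes to $u_n$ a term of the shape
\[
\rho^{-n}\,e^{ct^2}\,e^{i(\beta t^2+\gamma t)}\times(\text{a series in }1/t).
\]
The polar part controls $c,\beta,\gamma$, and the factor $A$ controls the series. We place many poles on one circle, all with the same $c$. The sign of $u_n$ is then governed by a trigonometric sum with phases quadratic in~$t$. We first show that the signs of such sums are undecidable.

\section{Encoding Integers by Quadratic Phases}\label{sec:coding}
\subsection{Approximation by algebraic linear forms}
We use Schmidt's theorem~\cite{Schmidt} in the following form. Let $\ell$ be a linear form in $s$ variables whose coefficients are real algebraic numbers, linearly independent over $\QQ$. For every $\eta>0$ there is $c>0$ such that
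\begin{equation}\label{eq:schmidt}
|\ell(w)|\ge c\,\|w\|^{-(s-1)-\eta},\qquad w\in\ZZ^s\setminus\{0\}.
\end{equation}
A standard transference argument~\cite[Ch.~V]{Cassels} turns this into an existence statement.

\begin{lemma}\label{lem:inhom}
Let $\ell$ be as above, with $s\ge3$, and let $\gamma\in\RR$. For all large $X$, there is $w\in\ZZ^s$ with
\[
\|w\|=O(X),\qquad \ell(w)=\gamma+O(X^{-(s-2)}).
\]
\end{lemma}
\begin{proof}
Take $\eta=1/(s-2)$ and define $Y$ by $X=Y^{1+\eta}$. By \cref{eq:schmidt}, the symmetric convex body
\[
\mathcal C=\bigl\{w\in\RR^s:\ \|w\|\le Y,\ |\ell(w)|\le \tfrac c2Y^{-(s-1)-\eta}\bigr\}
\]
contains no nonzero integer point. Its successive minima are thus at least $1$. Its volume is $\asymp Y^{-\eta}$, so by Minkowski's second theorem the last minimum $\mu$ is $O(Y^\eta)$.

The body $\mu\mathcal C$ contains a basis of $\RR^s$ made of integer vectors. Fix $w_*\in\RR^s$ with $\ell(w_*)=\gamma$ and round its coordinates in this basis. This gives $w\in\ZZ^s$ with $w-w_*\in s\mu\mathcal C$. Hence $\|w\|=O(Y^{1+\eta})$ and $\ell(w)-\gamma=O(Y^{-(s-1)})=O(X^{-(s-2)})$.
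\end{proof}

\subsection{The decoding map}
Fix an integer $r\ge2$, the number of integers to be encoded, and set
\[
D=4r+5,\quad \varepsilon=\frac1{4(D-1)},\quad \omega=2^{1/D},\quad K=\QQ(\omega)\subset\RR .
\]
The \emph{coordinates} of $x\in K$ are the rationals $x_0,\dots,x_{D-1}$ such that $x=\sum x_j\omega^j$. We write $\langle x\rangle$ for the maximum of $|\sigma(x)|$ over the $D-1$ embeddings $\sigma:K\to\CC$ other than the inclusion. Let $\alpha_j=\omega^{-j}/D$. The trace of $\omega^j$ vanishes for $0<|j|<D$, so
\begin{equation}\label{eq:trace}
x_j=\operatorname{Tr}(\alpha_jx)=\alpha_jx+O(\langle x\rangle).
\end{equation}
With $\alpha=(\alpha_0,\dots,\alpha_{D-1})$, our vector of phases is
\[
\Phi(t)=(t\alpha,\ t^2\alpha)\in\RR^{2D}.
\]

The coordinates of $x^\sharp=\operatorname{Norm}(x)/x$ form a column of the adjugate of the matrix of multiplication by $x$. They are therefore homogeneous polynomials of degree $D-1$ in those of $x$, with integer coefficients. Identify a pair $(x,y)\in K^2$ with its $2D$ coordinates, and let
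\[
Z(x,y)=(Z_0,\dots,Z_{r-1})
\]
be the first $r$ coordinates of $y\,(x^\sharp)^2$. This defines a polynomial map $Z:\RR^{2D}\to\RR^r$ with integer coefficients, homogeneous of degree $2D-1$. It takes every integer value at integer points close to the curve $\Phi/2\pi$.

\begin{proposition}\label{pro:coding}
Let $v\in\ZZ^r$ and $N\ge1$. There are infinitely many positive multiples $n$ of $N$ for which, with $t=n^{1/3}$, some $k\in\ZZ^{2D}$ satisfies
\[
\|\Phi(t)-2\pi k\|\le t^{-\varepsilon}\quad\text{and}\quad Z(k)=v.
\]
\end{proposition}
\begin{proof}
Let $T$ be large. The implied constants below do not depend on $T$.

1. A unit: By Dirichlet's unit theorem, the logarithmic embedding of the units of $\ZZ[\omega]$ is a full lattice in the hyperplane given by the product formula. Hence there is a unit $x>0$ with
\[
x\asymp T,\qquad \langle x\rangle=O(T^{-1/(D-1)})=O(T^{-4\varepsilon}).
\]

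2. An element close to $2\pi$: We look for $w\in\ZZ[\omega]$ whose first $r$ coordinates are those of $v$. There remain $s=D-r$ free coordinates, and $s-2=\frac34(D-1)$. Apply \cref{lem:inhom} to the form with coefficients $\omega^r,\dots,\omega^{D-1}$, with $\gamma=2\pi-\sum_{j<r}v_j\omega^j$ and $X=T^{6\varepsilon}$. Since $6\varepsilon(s-2)=9/8$, we obtain
\[
w=2\pi+O(T^{-9/8}),\qquad \langle w\rangle=O(T^{6\varepsilon}).
\]

3. The integer point: Let $y=wx^2$ and $k=(x,y)\in\ZZ^{2D}$. Then $\langle y\rangle=O(T^{6\varepsilon-8\varepsilon})=O(T^{-2\varepsilon})$. As $x$ is a unit, $y(x^\sharp)^2=w$, so $Z(k)=v$.

4. The index: Let $t_*=\sqrt{2\pi y}=x\sqrt{2\pi w}=2\pi x+O(T^{-1/8})$. Let $n$ be a multiple of $N$ nearest to $t_*^3$. Then $t=t_*+O(T^{-2})$, so
\[
t=2\pi x+O(T^{-1/8}),\qquad t^2=2\pi y+O(T^{-1}).
\]
Since $2\varepsilon<1/8$, \cref{eq:trace} gives $\|\Phi(t)-2\pi k\|=O(T^{-2\varepsilon})$. As $t\asymp T$, this is at most $t^{-\varepsilon}$ for large $T$, and $n\to\infty$ with $T$.
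\end{proof}

\section{A Trigonometric Test}\label{sec:test}
Let $E\subset\NN$ be recursively enumerable. By the theorem of Davis, Putnam, Robinson and Matiyasevich~\cite{Mat}, followed by homogenization, there are $r\ge2$ and a homogeneous $P\in\ZZ[v_0,\dots,v_{r-1}]$ such that $a\in\NN$ lies in $E$ if and only if some $v\in\ZZ^r$ satisfies
\[
v_0=1,\qquad v_1=a,\qquad P(v)=0.
\]
We call such a $v$ a \emph{witness} for $a$. We use the notation of \cref{sec:coding} for this value of $r$.

\subsection{The test polynomial}
For $\varphi,\psi\in\RR^{2D}$, functions of one variable are applied coordinatewise.

\begin{proposition}\label{pro:test}
There is a polynomial $F_a(\varphi,\psi)$ in $a$, $\varphi$, $\cos\psi$ and $\sin\psi$, with rational coefficients and of degree at most two in $a$, such that for $a\in\NN$:
\begin{enumerate}
\item if $a\notin E$, then $F_a(\varphi,\varphi)\ge1$ for all $\varphi\in\RR^{2D}$;
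\item if $a\in E$ and $N\ge1$, then $F_a(\Phi(t),\Phi(t))\le-1$ for infinitely many positive multiples $n=t^3$ of $N$.
\end{enumerate}
\end{proposition}
\begin{proof}
1. Values at lattice points: Let $\kappa=(2\pi)^{2D-1}$ and let $b$ be the integer nearest to $\kappa$. Consider the following polynomial on $\RR^{2D}$, with integer coefficients:
\[
G_a=P(Z)^2+(Z_1-aZ_0)^2+(Z_0-b)^2-2.
\]
For $k\in\ZZ^{2D}$, homogeneity gives $Z(2\pi k)=\kappa v$ with $v=Z(k)\in\ZZ^r$. If $v$ is a witness for $a$, then $G_a(2\pi k)\le-7/4$. Otherwise, one of the three squares is at least $(\kappa-\frac12)^2$, and $G_a(2\pi k)\ge1$.

2. Rounding: Let $g$ bound the degree of $G_a$ for all $a$, and fix an integer $J>2g/\varepsilon$. Let $S$ be the Taylor polynomial of $\arcsin$ of degree $2J-1$. On $[-\pi,\pi]$, we have $\theta-S(\sin\theta)=O(\theta^{2J})$ and $1-\cos\theta\asymp\theta^2$.

Put $H_a(\varphi)=(1+a^2)(1+\sum_j\varphi_j^2)^g$, and write $\varphi=2\pi k+\delta$ with $k\in\ZZ^{2D}$ and $\|\delta\|\le\pi$. Then $\varphi-S(\sin\varphi)=2\pi k+O(\|\delta\|^{2J})$. By the mean value theorem,
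\[
G_a(\varphi-S(\sin\varphi))=G_a(2\pi k)+O\bigl(H_a(\varphi)\|\delta\|^{2J}\bigr),
\]
uniformly in $a$ and $\varphi$.

3. The penalty: Define
\[
F_a(\varphi,\psi)=G_a(\varphi-S(\sin\psi))+C\,H_a(\varphi)\Bigl(\sum_j(1-\cos\psi_j)\Bigr)^J.
\]
For a large enough integer $C$, independent of $a$, step~2 gives
\[
0\le F_a(\varphi,\varphi)-G_a(2\pi k)=O\bigl(H_a(\varphi)\|\delta\|^{2J}\bigr).
\]
The lower bound proves (1). For (2), apply \cref{pro:coding} to a witness for $a$. At the indices obtained, $G_a(2\pi k)\le-7/4$, while the error is $O(t^{4g-2J\varepsilon})$ and tends to $0$.
\end{proof}

\subsection{Separation of the frequencies}
Each pole of $R$ will carry only one phase. We therefore attach distinct roots of unity to the terms of $F_a$.

\begin{proposition}\label{pro:sum}
There are integers $N\ge3$ and $h\ge0$, a finite set $I\subset\ZZ\cap(-N/2,N/2)$ with $\{0,1\}\subset I=-I$, and a sum
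\begin{equation}\label{eq:sum}
\tau_n(a)=\sum_{j\in I}c_j(a,t)\,\zeta^{jn}e^{i(\beta_jt^2+\gamma_jt)},\quad t=n^{1/3},\ \zeta=e^{2\pi i/N},
\end{equation}
with the following properties. The $\beta_j,\gamma_j\in K$ are odd functions of $j$. The $c_j\in K(i)[a,t]$ have degree at most two in $a$ and at most $h$ in $t$, and $c_{-j}=\overline{c_j}$. If $a\in\NN\setminus E$, then $\tau_n(a)\ge1$ for all $n\ge1$. If $a\in E$, then $\tau_n(a)\le-1$ for infinitely many $n$.
\end{proposition}
\begin{proof}
For a large odd integer $B\ge3$, we can expand
\[
F_a(\Phi(t),\psi)=\sum_{m\in\ZZ^{2D},\ \|m\|<B/2}f_m(a,t)\,e^{im\cdot\psi},
\]
with $f_m\in K(i)[a,t]$ and $f_{-m}=\overline{f_m}$. Let $h$ bound their degrees in $t$. Set $\mathbf b=(B,B^2,\dots,B^{2D})$ and $N=B^{2D+1}$. By uniqueness of balanced expansions in base $B$, the integers $m\cdot\mathbf b$ are distinct. They differ from $\pm1$ and lie in $(-N/2,N/2)$. Let $I$ consist of these integers and $\pm1$. Then
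\begin{align*}
\tau_n(a)={}&F_a\bigl(\Phi(t),\ \Phi(t)+\tfrac{2\pi n}N\mathbf b\bigr)\\
&+C(1+a^2)\,t^h\bigl(1-\cos\tfrac{2\pi n}N\bigr)
\end{align*}
has the form \eqref{eq:sum}. The first term is $O((1+a^2)t^h)$ for $t\ge1$. Thus, for a large enough integer $C$, we have $\tau_n(a)\ge1$ whenever $N\nmid n$. When $N\mid n$, $\tau_n(a)=F_a(\Phi(t),\Phi(t))$ and \cref{pro:test} applies.
\end{proof}

\section{Construction of the Generating Function}\label{sec:construction}
We keep $N,I,\beta_j,\gamma_j$ from \cref{pro:sum}, and realize the sums~\eqref{eq:sum} as asymptotic expansions of $[z^n]Ae^R$. As $R$ has rational coefficients, each pole comes with all its Galois conjugates. The poles are chosen so that the unwanted conjugates are farther from the origin.

\subsection{Position of the poles}
\begin{lemma}\label{lem:hermite}
Let $\rho_0,\dots,\rho_m$ be pairwise non-conjugate algebraic numbers, $Q$ the product of their minimal polynomials, and $k\ge1$. Given series $f_j\in\QQ(\rho_j)[[z-\rho_j]]$, there is $A\in\QQ[z]$ of degree less than $k\deg Q$ with $A=f_j+O((z-\rho_j)^k)$ for all $j$.
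\end{lemma}
\begin{proof}
Taylor expansion is an injective $\QQ$-linear map from $\QQ[z]/(Q^k)$ to $\prod_j\QQ(\rho_j)[z]/((z-\rho_j)^k)$. Both spaces have dimension $k\deg Q$.
\end{proof}

The next lemma lets one circle of integration pass through all the saddle points.

\begin{lemma}\label{lem:line}
Let $\beta\in\RR$, $\mu=\Lambda+\frac23i\beta$ and $\chi(u)=u+\mu^3/(2u^2)$. If $\Lambda>0$ is large enough, there is $c>0$ such that, on the line $\re u=\Lambda$,
\[
\re\bigl(\chi(u)-\chi(\mu)\bigr)\le-c\min(|u-\mu|,1)^2.
\]
\end{lemma}
\begin{proof}
For $u=\Lambda(1+iy)$, we have $\re\chi(u)=\Lambda+\frac\Lambda2\,\phi_\Lambda(y)$, where
\[
\phi_\Lambda(y)=\re\bigl((\mu/\Lambda)^3(1+iy)^{-2}\bigr).
\]
As $\Lambda\to\infty$, $\phi_\Lambda$ converges to $(1-y^2)/(1+y^2)^2$, uniformly on $\RR$ together with its first two derivatives. The limit has a strict global maximum at $0$, with second derivative $-6$, and tends to $0$ at infinity. Since $\chi'(\mu)=0$, the point $y_0=2\beta/(3\Lambda)$ is critical for $\phi_\Lambda$, and $y_0\to0$. So for large $\Lambda$, we have $\phi_\Lambda''\le-1$ on a fixed neighborhood of $0$ containing $y_0$. Outside this neighborhood, $\phi_\Lambda-\phi_\Lambda(y_0)$ is bounded above by a negative constant.
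\end{proof}

Fix an integer $\Lambda$ for which \cref{lem:line} applies to all the $\beta_j$, and put $\mu_j=\Lambda+\frac23i\beta_j$. Let $L\subset\CC$ be a number field, stable under complex conjugation, that contains $K$, $i$, $\zeta$ and the principal square roots of the $\mu_j$. Let $L^+=L\cap\RR$, so that $[L:L^+]=2$. As $L^+$ is dense in $L^+\otimes_\QQ\RR$, there is $\lambda\in L^+$ with $\lambda>1$ and $|\sigma(\lambda)|<1$ for every embedding $\sigma$ of $L^+$ other than the inclusion. Define
\[
\rho_j=\lambda^{-1}\zeta^{-j},\qquad j\in I.
\]
Complex conjugation sends $\rho_j$ to $\rho_{-j}$. Every embedding of $L$ other than the inclusion and complex conjugation sends $\rho_j$ outside the unit disk. The $\rho_j$ are distinct, since $|j|<N/2$. It follows that:
\begin{itemize}
\item $\QQ(\rho_0)=L^+$, and $\QQ(\rho_j)=L$ for $j\ne0$;
\item the $\rho_j$ with $j\ge0$ are pairwise non-conjugate.
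\end{itemize}
Let $Q_j$ be the minimal polynomial of $\rho_j$, and $Q=\prod_{j\in I,\,j\ge0}Q_j$. The roots of $Q$ in the open unit disk are exactly the $\rho_j$, $j\in I$. Near $\rho_j$ we use the coordinate $s$ given by $z=\rho_je^{-s}$. This change of variable has Taylor coefficients in $\QQ(\rho_j)$, so \cref{lem:hermite} also applies to expansions in $s$.

\begin{proposition}\label{pro:R}
There is an admissible $R$ whose poles in the open unit disk are the $\rho_j$, $j\in I$, and such that
\begin{equation}\label{eq:polar}
R(\rho_je^{-s})=\frac{\mu_j^3}{2s^2}+\frac{i\gamma_j\mu_j}{s}-\frac{\gamma_j^2}{6\mu_j}+O(s).
\end{equation}
\end{proposition}
\begin{proof}
Let $\tilde Q\in\ZZ[z]$ have degree $\deg Q$, with roots that are distinct positive integers and not roots of $Q$. We take $R=zY/(Q^2\tilde Q)$ with $Y\in\QQ[z]$. Since $Q$ has a simple root at $\rho_j$, \cref{eq:polar} prescribes $Y(\rho_je^{-s})$ modulo $s^3$. The prescribed coefficients lie in $\QQ(\rho_j)$; for $j=0$ this is because $\mu_0=\Lambda$ and $\gamma_0=0$. \Cref{lem:hermite} gives $Y$ of degree less than $3\deg Q$ that meets the conditions for $j\ge0$. Those for $j<0$ follow by complex conjugation. The bound on $\deg Y$ makes $R$ bounded at infinity.
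\end{proof}

\subsection{Asymptotics of the coefficients}
For $n\ge1$ and $t=n^{1/3}$, set
\[
\Omega_n=\frac{\lambda^n\,e^{3\Lambda t^2/2}}{\sqrt{6\pi}\;t^2}.
\]

\begin{proposition}\label{pro:asympt}
Let $A\in\QQ[z]$ and write $A(\rho_je^{-s})=\sum_la_{j,l}s^l$. For every $k\ge1$, as $n\to\infty$,
\[
\frac{[z^n]Ae^R}{\Omega_n}=\sum_{j\in I}\zeta^{jn}e^{i(\beta_jt^2+\gamma_jt)}\sum_{l<k}\frac{b_{j,l}}{t^l}+O(t^{-k}).
\]
Here $b_{-j,l}=\overline{b_{j,l}}$, and $b_{j,l}-\mu_j^{l+1/2}a_{j,l}$ is a linear combination of $a_{j,0},\dots,a_{j,l-1}$ whose coefficients lie in $\QQ(\rho_j)$ and do not depend on~$A$.
\end{proposition}
\begin{proof}
The coefficient $[z^n]Ae^R$ is the mean of $z^{-n}A(z)e^{R(z)}$ over the circle $|z|=\lambda^{-1}e^{-\Lambda/t}$. Fix a small $\theta_0>0$ and consider the disjoint arcs
\[
z=\rho_je^{-s},\qquad \re s=\Lambda/t,\quad |\operatorname{Im}s|\le\theta_0 .
\]

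1. Outside the arcs: There $Ae^R$ is bounded. The contribution is $O(\lambda^ne^{\Lambda t^2})$, which is $O(\Omega_nt^{-k})$.

2. Change of variable: Fix $j$, drop it from the notation, and put $s=u/t$ and $u=\mu+iy/t$, with $y$ real. The arc contributes
\[
\frac{\rho^{-n}}{2\pi t^2}\int A(\rho e^{-s})\exp\bigl(ns+R(\rho e^{-s})\bigr)\,dy,
\]
over an interval of length $O(t^2)$ that contains $[-t,t]$ for large $t$.

3. Tails: By \cref{eq:polar}, the exponent is $t^2\chi(u)+i\gamma t\mu/u+O(1)$ on the whole arc, and $\chi(\mu)=\frac32\mu$. Let $\Delta=\min(|y|,t)$. As $|u|\ge\Lambda$, we have $t(\mu/u-1)=O(\Delta)$. By \cref{lem:line}, the integrand has modulus at most
\[
\exp\bigl(\tfrac32\Lambda t^2-c\Delta^2+O(\Delta+1)\bigr).
\]
The range $|y|>t^{1/4}$ therefore contributes $O(\Omega_nt^{-k})$.

4. Central part: For $|y|\le t^{1/4}$, we have $ns=\mu t^2+iyt$ and
\begin{align*}
\frac{\mu^3}{2s^2}&=\frac{\mu t^2}2-iyt-\frac{3y^2}{2\mu}+O\Bigl(\frac{|y|^3}t\Bigr),\\
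\frac{i\gamma\mu}s&=i\gamma t+\frac{\gamma y}\mu+O\Bigl(\frac{y^2}t\Bigr).
\end{align*}
The constant term of \cref{eq:polar} completes the square. The integrand is thus the product of
\[
\exp\Bigl(\frac32\mu t^2+i\gamma t-\frac3{2\mu}\Bigl(y-\frac\gamma3\Bigr)^2\Bigr)
\]
and a factor which, as a function of $1/t$, is holomorphic and uniformly bounded on a disk of radius $\asymp(1+|y|)^{-3}$. By Cauchy's estimates, this factor is
\[
\sum_{l<k}P_l(iy)\,t^{-l}+O\bigl((1+|y|)^{3k}t^{-k}\bigr).
\]
All the Laurent coefficients of $R(\rho e^{-s})$ lie in $\QQ(\rho)$, as does $\mu$. So the coefficients of the polynomial $P_l$ are linear in $a_0,\dots,a_l$ over $\QQ(\rho)$. Moreover, $a_l$ occurs in $P_l$ only through the term $\mu^la_l$.

5. Integration: As $\re(1/\mu)>0$, the integrals can be extended to $\RR$ with a negligible error. For $m\in\NN$, the Gaussian moment
\[
\int_\RR(iy)^m\exp\Bigl(-\frac3{2\mu}\Bigl(y-\frac\gamma3\Bigr)^2\Bigr)dy
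\]
is $\sqrt{2\pi\mu/3}$ times an element of $\QQ[\mu,i\gamma]$, equal to $1$ when $m=0$. Both $\sqrt\mu$ and $i\gamma$ lie in $\QQ(\rho)$. The expansion follows, since $\rho_j^{-n}=\lambda^n\zeta^{jn}$ and $\frac32\mu_j=\frac32\Lambda+i\beta_j$. The computations for $j$ and $-j$ are complex conjugate.
\end{proof}

\begin{corollary}\label{cor:realize}
Let $k>h$, and let $c_j\in L[t]$, $j\in I$, have degree at most $h$ and satisfy $c_{-j}=\overline{c_j}$. There is $A\in\QQ[z]$ such that
\[
\frac{[z^n]Ae^R}{\Omega_n}=t^{-h}\sum_{j\in I}c_j(t)\,\zeta^{jn}e^{i(\beta_jt^2+\gamma_jt)}+O(t^{-k}).
\]
\end{corollary}
\begin{proof}
For $j\ge0$, $t^{-h}c_j(t)$ is a polynomial in $1/t$ of degree less than $k$, with coefficients in $\QQ(\rho_j)$. The map $(a_{j,l})_{l<k}\mapsto(b_{j,l})_{l<k}$ is triangular and invertible over that field. Solve for the $a_{j,l}$ and apply \cref{lem:hermite}. The terms with $j<0$ follow by conjugation.
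\end{proof}

\subsection{A small positive series}
Asymptotics say nothing about the first coefficients. We control them by adding a polynomial multiple of $e^R$ whose coefficients are all positive and asymptotically negligible. We use the theorem of Poincar\'e and P\'olya~\cite[\S2.24]{HLP}: if $g\in\RR[z]$ is positive on $[0,\infty)$, then for large $m$ the coefficients of $(1+z)^mg$, up to its degree, are all positive.

\begin{proposition}\label{pro:small}
Let $k\ge2$ be even. There is $A_*\in\QQ[z]$ such that $q_n=[z^n]A_*e^R$ satisfies $q_n>0$ for all $n\ge0$ and $q_n\asymp\Omega_nt^{-k}$ for $n\ge1$.
\end{proposition}
\begin{proof}
Let $\hat A=Q_0^k\prod_{j\in I,\,j>0}Q_j^{k+2}$. At $\rho_0$, its expansion in $s$ starts with a positive multiple of $s^k$. At the other $\rho_j$, it vanishes to a higher order. The same is true of $(1+z)^m\hat A$ for any fixed $m\ge0$. By \cref{pro:asympt}, applied with $k+1$, the coefficient $[z^n](1+z)^m\hat Ae^R$ is asymptotic to a positive multiple of $\Omega_nt^{-k}$. It remains to choose $m$.

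The series $f=\hat Ae^R=\sum f_nz^n$ is positive on $[0,\rho_0)$, where $Q$ has no root. By the case $m=0$, there is $n_0$ with $f_n>0$ for $n\ge n_0$, and $\sum f_n\rho_0^n=+\infty$. Hence there are $\rho\in(0,\rho_0)$ and $n_1\ge n_0$ with
\[
\sum_{n_0\le n\le n_1}f_n\rho^n>\sum_{n<n_0}|f_n|\rho^n .
\]
Dividing by $\rho^{n_0}$ shows that this inequality persists when $\rho$ increases. So every truncation of $f$ of degree at least $n_1$ is positive on $[\rho,\infty)$. By uniform convergence, a long enough truncation $g$ is also positive on $[0,\rho]$.

Take $m$ given by the Poincar\'e--P\'olya theorem for $g$. The coefficients of $(1+z)^m(f-g)$ are non-negative, and positive beyond $\deg g$. Thus $A_*=(1+z)^m\hat A$ has the required properties.
\end{proof}

\section{Undecidability in Degree One}\label{sec:main}
\begin{theorem}\label{thm:main}
Let $E\subset\NN$ be recursively enumerable. There are an admissible $R\in\QQ(z)$ and $A_0,A_1,A_2\in\ZZ[z]$ such that, for $a\in\NN$, the sequence
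\[
u_n(a)=[z^n]\,(A_0+aA_1+a^2A_2)\,e^{R}
\]
satisfies $u_0(a)>0$ and:
\begin{enumerate}
\item if $a\notin E$, then $u_n(a)>0$ for all $n$;
\item if $a\in E$, then $u_n(a)<0$ for infinitely many $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write the sum of \cref{pro:sum} as $\tau_n(a)=\sum_{m=0}^2a^m\tau_n^{(m)}$. Take $R$ from \cref{pro:R}. Fix an even $k>h$, and take $A_*$ and $q_n$ from \cref{pro:small}. Put $M_n=\Omega_nt^{-h}$, so that $q_n=o(M_n)$.

For $m=0,1,2$, \cref{cor:realize} gives $B_m\in\QQ[z]$ with
\[
[z^n]B_me^R=M_n\tau_n^{(m)}+O(q_n).
\]
Since every $q_n$ is positive, there is an integer $C>0$ such that, for $m=0,1,2$ and all $n\ge1$,
\[
|B_m(0)|\le Cq_0,\qquad \bigl|[z^n]B_me^R-M_n\tau_n^{(m)}\bigr|\le Cq_n .
\]
Define $A_0,A_1,A_2$ by
\[
A_0+aA_1+a^2A_2=B_0+aB_1+a^2B_2+2C(1+a^2)A_* .
\]
As $1+a+a^2<2(1+a^2)$, we get $u_0(a)>0$ and, for all $n\ge1$,
\[
M_n\tau_n(a)<u_n(a)<M_n\tau_n(a)+4C(1+a^2)q_n .
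\]
If $a\notin E$, the lower bound is at least $M_n$. If $a\in E$, the upper bound is at most $M_n(-1+o(1))$ along an infinite sequence of indices. Finally, multiply $A_0,A_1,A_2$ by a positive common denominator.
\end{proof}

The objects $R,A_0,A_1,A_2$ do not depend on $a$. The reductions below are therefore computable, although some constants in the proofs are not effective.

\begin{theorem}\label{thm:rec}
There is an integer $d_0$ for which the following hold.
\begin{enumerate}
\item The Positivity Problem is $\Pi^0_1$-complete, and the Ultimate Positivity Problem is undecidable, for the recurrences \eqref{rec} over $\QQ$ that have degree one and order at most $d_0$, are of Poincar\'e type, satisfy $0\notin p_0p_d(\NN)$, and whose eigenvalues are nonzero and of multiplicity at most three.
\item There is one solution $(e_n)$ of one such recurrence, with several dominant eigenvalues, all triple, for which no algorithm decides, given $b_0,\dots,b_{d_0}\in\ZZ$, whether
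\[
b_0e_n+b_1e_{n+1}+\dots+b_{d_0}e_{n+d_0}\ge0\quad\text{for all }n\in\NN.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Apply \cref{thm:main} to the halting set $E$. The alternative in that theorem survives the deletion of finitely many terms of the sequence.

(1) Given $a$, let $A=A_0+aA_1+a^2A_2$. Compute the recurrence of \cref{lem:rec} and shift the index by $\deg A+1$. This gives a recurrence in the stated class, with computable initial conditions, and its order is bounded independently of $a$. The solution is non-negative, or ultimately non-negative, if and only if $a\notin E$. Positivity belongs to $\Pi^0_1$ because the terms are computable rationals.

(2) Let $e_n=[z^{n+1}]e^R$. By \cref{lem:rec} with $A=1$ and \cref{pro:R}, its dominant eigenvalues are the $\lambda\zeta^j$, $j\in I$, and they are triple. Take $d_0$ at least equal to the order of this recurrence and to the degrees of $A_0,A_1,A_2$. With $b_j=[z^{d_0-j}]A$, the left-hand side of the inequality is $u_{n+d_0+1}(a)$.
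\end{proof}

\begin{corollary}\label{cor:generic}
After increasing $d_0$ by one, part (1) of \cref{thm:rec} remains true for recurrences that also have a unique dominant eigenvalue, which is simple and positive.
\end{corollary}
\begin{proof}
In the proof of \cref{lem:rec}, multiply $V$ and $W$ by $1-mz$, where the integer $m$ exceeds the moduli of all the eigenvalues. The recurrence obtained still has degree one, the zero of $p_0$ is unchanged, and the only new eigenvalue is $m$.
\end{proof}
Thus the hyperplane of initial conditions excluded in~\cite{IS1,IS2} cannot be covered by any other algorithm.

\begin{corollary}
Consider any sound notion of finite positivity certificate whose validity can be checked by an algorithm. With $E$ the halting set, infinitely many of the sequences $(u_n(a))_n$ are positive and have no certificate.
\end{corollary}
\begin{proof}
The set of $a$ for which a certificate exists is recursively enumerable and contained in $\NN\setminus E$. If it missed only finitely many elements of $\NN\setminus E$, then $E$ would be decidable.
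\end{proof}

\begin{remark}
This applies to inductions through a sequence of cones $(K_n)$, as in~\cite{Ibrahim}, when $K_n$ is semialgebraic in $n$ over $\QQ$ and the inclusions are verified by quantifier elimination.
\end{remark}

\section{Recurrences with a Real Parameter}\label{sec:param}
A real parameter can play the role of $n^{-1/3}$. The coefficients then need not depend on $n$ at all.

\begin{theorem}\label{thm:param}
There is a recurrence
\[
u_{n+d}(x)=p_{d-1}(x)u_{n+d-1}(x)+\dots+p_0(x)u_n(x),
\]
with $p_j\in\QQ[x]$, for which no algorithm decides, given initial conditions in $\QQ[x]$, whether $u_n(x)\ge0$ for all $n\in\NN$ and all $x\in[0,1]$. For each real $x$, all its eigenvalues are dominant.
\end{theorem}
\begin{proof}
Take $F_a$ from \cref{pro:test} for the halting set $E$. Let $g$ be its degree in $\varphi$, and fix an even integer $M>3g+3$.

1. Angles: The polynomial $\nu(x)=(1+x)^D-2$ has exactly one zero in $[0,1]$, namely $\omega-1$, which is simple and generates $K$. By \cref{lem:hermite}, there is $\vartheta\in\QQ[x]^{2D}$ such that, on $[0,1]$,
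\[
\vartheta(x)=(\nu^2\alpha,\ \nu\alpha)+O(\nu^M).
\]
Let $\eta_j\in\QQ[x]$ be the value at $\vartheta_j$ of the Taylor polynomial of degree $M-1$ of $y\mapsto\tan(y/2)$, and let $\theta_j=2\arctan\eta_j$. Then $\theta=\vartheta+O(\nu^M)$ on $[0,1]$, and $e^{i\theta_j}=(1+i\eta_j)/(1-i\eta_j)$.

2. Signs: By the mean value theorem, there is an integer $C$ such that
\[
\tilde u_n(x)=F_a(n\vartheta,n\theta)+C(1+a^2)(n+1)^g\nu^M
\]
is at least $F_a(n\theta,n\theta)$ for all $a,n\in\NN$ and $x\in[0,1]$. If $a\notin E$, this gives $\tilde u_n(x)\ge1$.

If $a\in E$, take a large $n=t^3$ from \cref{pro:test}(2), and $x\in[0,1]$ with $\nu(x)=1/t$. Both $n\vartheta$ and $n\theta$ are $\Phi(t)+O(t^{3-M})$. Hence
\[
\tilde u_n(x)=F_a(\Phi(t),\Phi(t))+O(t^{3g+3-M})<0 .
\]

3. Recurrence: For some integer $B$, $\tilde u_n$ is a combination of the $e^{in\,m\cdot\theta}$, $m\in\ZZ^{2D}$, $\|m\|\le B$. Its coefficients lie in $\QQ(i)[a,x,n]$ and have degree at most $g$ in $n$. Let $\Pi=\prod_j(1+\eta_j^2)^B$, which is positive on $\RR$. Each $\Pi e^{im\cdot\theta}$ belongs to $\QQ(i)[x]$. So $u_n=\Pi^n\tilde u_n$, which is real, belongs to $\QQ[a,x]$. It satisfies the recurrence with characteristic polynomial
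\[
\prod_{\|m\|\le B}\bigl(X-\Pi e^{im\cdot\theta}\bigr)^{g+1}.
\]
This polynomial does not depend on $a$. It is invariant under complex conjugation, so it lies in $\QQ[x,X]$. All its roots have modulus $\Pi(x)$.
\end{proof}

\section{Conclusion}
Positivity becomes undecidable when the coefficients of a recurrence of large order are allowed to depend linearly on the index. The same happens when they depend polynomially on one parameter ranging over an interval. In terms of generating functions, a homogeneous differential equation of order one is enough. Any extension of the cone-based methods to triple eigenvalues or to parameters must therefore keep some further hypothesis, such as genericity.

The proof needs the two scales $n^{1/3}$ and $n^{2/3}$. It says nothing about recurrences whose eigenvalues are all simple or double, where $\sqrt n$ is the only fractional power that can occur in the phases. It also leaves open small orders, the case $A=1$, and constant coefficients without a parameter.

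\end{document}
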